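# Corners Trap the Hybrid Stochastic Policy Gradient Algorithm, and Restarts Release It

Claude

*Autonomous unpublished manuscript*

## Abstract

The ProxHSPGA method of Pham et al. (2020) has two ingredients: an estimator that mixes SARAH and REINFORCE with weights $\beta$ and $1-\beta$, and a convex regularizer on the policy parameters. We ask which policy the two together favor in the long run. We answer this for polyhedral regularizers under nondegenerate sampling noise. If some corner of the regularizer is a sharp local maximizer, the method settles at such a corner, however low its reward. We give an explicit depth $I(\theta)$, computed from the regularizer and the law of the REINFORCE estimator at $\theta$ alone. Leaving the corner takes $\exp((I(\theta)+o(1))/(1-\beta))$ iterations, and the long-run law obeys a large deviation principle with rate function $\max I-I$. In an example, an arbitrarily weak $\ell_1$ penalty makes the method collapse onto the worst policy, which proximal REINFORCE avoids. Restarting speeds up the escape: with parameters tuned for accuracy $\varepsilon$, it cuts the time from $\exp(\Theta(\varepsilon^{-2}))$ to $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$.

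## 1 Introduction

Policy gradient methods are usually compared by the number of trajectories they need to find an $\varepsilon$-stationary point. REINFORCE (Williams, 1992) needs $O(\varepsilon^{-4})$. Estimators built on SARAH (Nguyen et al., 2017) need $O(\varepsilon^{-3})$, which is optimal in a black-box model (Paczolay et al., 2026). Pham et al. (2020) obtained this rate for regularized problems, using the hybrid estimator of Tran-Dinh et al. (2019). They also proposed a restarting variant, for practical reasons.

Such bounds treat all stationary points alike, but this method has a reason not to. The SARAH correction is proportional to the last move of the iterate, and at a corner of the regularizer the proximal step stops the iterate. The regularizer can therefore switch off one of the estimator's two noise sources. This raises our question: *how does the interaction of the regularizer with the hybrid estimator decide where the method ends up, and does restarting matter?*

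The closest results concern stochastic gradient descent (SGD). Building on Freidlin and Wentzell (2012), Azizian et al. (2024, 2025) determined its long-run law and its time to reach a global optimum, for smooth unconstrained objectives and unbiased gradients. Their exponents scale with the inverse step-size and are assembled from the costs of crossing barriers. Dupuis and Kushner (1987) developed large deviation estimates for projected stochastic approximation. Hodgkinson and Mahoney (2021) and Mori et al. (2022) showed that multiplicative noise can change how SGD explores.

A separate line of work concerns finite termination at sharp optima (Burke and Ferris, 1993) and the identification of active constraints by averaged or variance-reduced gradients (Poon et al., 2018; Duchi and Ruan, 2021; Dai et al., 2023). There, sticking to the active set is a benefit. We determine its price on nonconvex problems. We know of no published exit exponent or long-run law for a proximal variance-reduced method.

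**Table 1.** Logarithm of the worst-case expected time to reach a neighborhood of the global optimum, with constant parameters tuned for stationarity accuracy $\varepsilon$.

| Method | Setting | Log of the time |
|---|---|---|
| SGD, step $\varepsilon^2$ (Azizian et al., 2025) | smooth, with spurious optima | $\Theta(\varepsilon^{-2})$, set by barriers |
| ProxHSPGA (Theorem 4.1) | no stationary corner outside the target | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ |
| ProxHSPGA (Theorem 4.1) | a trap outside the target | $\Theta(\varepsilon^{-2})$, set by the depth (3) |
| Restarting ProxHSPGA (Theorem 4.3) | with or without traps | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ |

**Our approach:** At a corner, the estimator reduces to a moving average of REINFORCE terms. We analyze it by exponential tilting. The integrated cumulant in our formula is familiar from autoregressive sequences (Novikov and Kordzakhia, 2008). The main work is to show that all other motion is free on this scale. The iterate can shuttle along a face of the regularizer while the SARAH noise moves the estimator across the subdifferential. We steer this noise by the approachability rule of Blackwell (1956). The long-run law then follows from a cycle argument in the style of Freidlin and Wentzell.

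**Our contribution:**

- (a) We find the exact exponent of the worst-case time to reach any open set (Theorem 4.1).
- (b) We prove a large deviation principle for the long-run law (Theorem 4.2), and give conditions for almost sure collapse onto a corner (Corollary 4.1).
- (c) We separate the single-loop method from its restarting variant (Theorem 4.3).

**Paper outline:** Section 2 recalls the algorithm and Section 3 defines traps. Section 4 states the results and Section 5 gives an example. The Supplementary Document contains the proofs.

## 2 Model and Problem Statement

**Model:** A policy $\pi_\theta$, $\theta\in\mathbb R^q$, induces a density $p_\theta$ on trajectories $\tau$ of fixed length. Let $\mathcal R(\tau)$ be the discounted return, minus a constant baseline if one is used. The problem is

$$\max_\theta\ \big\{F(\theta):=J(\theta)-Q(\theta)\big\},\qquad J(\theta):=\mathbb E_{\tau\sim p_\theta}[\mathcal R(\tau)].\tag{1}$$

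The REINFORCE estimator and its second-order analogue are

$$g(\tau|\theta):=\mathcal R(\tau)\frac{\nabla p_\theta(\tau)}{p_\theta(\tau)},\qquad h(\tau|\theta):=\mathcal R(\tau)\frac{\nabla^2p_\theta(\tau)}{p_\theta(\tau)}.$$

**The hybrid method:** ProxHSPGA starts from a feasible $\theta_0$ and an average $v_0$ of $N$ REINFORCE terms. It iterates

$$\begin{aligned}
\widehat\theta_{t+1}&=\operatorname{prox}_{\eta Q}(\theta_t+\eta v_t),\qquad \theta_{t+1}=(1-\alpha)\theta_t+\alpha\widehat\theta_{t+1},\\
v_{t+1}&=\beta v_t+D_{t+1}+(1-\beta)\widehat g_{t+1}.
\end{aligned}\tag{2}$$

Here $\widehat g_{t+1}$ is the average of $g(\cdot|\theta_{t+1})$ over $\widehat B$ trajectories from $p_{\theta_{t+1}}$. The SARAH correction uses an independent batch $\mathcal B_{t+1}$ of size $B$ from the same law:

$$D_{t+1}:=\frac\beta B\sum_{\tau\in\mathcal B_{t+1}}\Big[g(\tau|\theta_{t+1})-\frac{p_{\theta_t}(\tau)}{p_{\theta_{t+1}}(\tau)}g(\tau|\theta_t)\Big].$$

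The output $\widetilde\theta_m$ is uniform on $\theta_1,\dots,\theta_m$. The restarting variant begins again from $\theta_{m+1}$, with a fresh $v_0$, after every $m+1$ updates.

We study both methods when they run indefinitely. For a set $U$, let $T_U$ be the first iteration at which $\theta_t\in U$.

## 3 The Composite Model and Its Traps

### 3.1 Assumptions

**Assumption 3.1.** We have $q\ge2$, and $\Theta\subset\mathbb R^q$ is a bounded convex polytope with nonempty interior. The regularizer is $+\infty$ outside $\Theta$. On $\Theta$ it is a finite maximum $Q(\theta)=\max_j\{\langle z_j,\theta\rangle+z_j^0\}$. Put $\lambda_Q:=\max_j\|z_j\|$.

**Assumption 3.2.** Rewards are bounded. The first three derivatives of $\theta\mapsto\log\pi_\theta(a|s)$ are bounded on a neighborhood of $\Theta$, uniformly in $(s,a)$.

**Assumption 3.3.** For all $\theta\in\Theta$ and unit vectors $u,w$, each of the events $\langle u,g(\tau|\theta)\rangle>\lambda_Q$ and $\langle u,h(\tau|\theta)w\rangle>0$ has positive probability under $p_\theta$.

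**Remark 3.1.** Suppose returns are positive. Both $\nabla p_\theta/p_\theta$ and $\nabla^2p_\theta/p_\theta$ have mean zero. So Assumption 3.3 holds with $\lambda_Q=0$ as soon as no directional derivative $\partial_up_\theta$ or $\partial_u\partial_wp_\theta$ vanishes for almost every $\tau$. By compactness (see Lemma A.1), it then holds for all small $\lambda_Q$.

### 3.2 Optimality Condition and Depth

A point $\theta\in\Theta$ is *stationary* if $\nabla J(\theta)\in\partial Q(\theta)$. We call it a *corner* if $\partial Q(\theta)$ has nonempty interior, and a *trap* if $\nabla J(\theta)$ lies in that interior. Thus traps are the sharp local maximizers of $F$. For the penalty $\lambda\|\theta\|_1$, the origin is a trap when $\|\nabla J(0)\|_\infty<\lambda$.

Let $\widehat g$ be the average of $\widehat B$ independent REINFORCE terms at $\theta$. For unit vectors $w$ with finite directional derivative $Q'(\theta;w)$, set

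$$\psi_w(s):=\log\mathbb E\exp\big(s\,[\langle w,\widehat g\rangle-Q'(\theta;w)]\big).$$

The *depth* of $\theta$ is

$$I(\theta):=\inf_wI_w,\qquad I_w:=\int_0^\infty[-\psi_w(s)]_+\,\frac{ds}{s}.\tag{3}$$

**Lemma 3.1.** There are finitely many corners. The depth is positive and finite at traps, and zero at every other point of $\Theta$.

The depth is a signal-to-noise ratio. For Gaussian noise, $I_w$ would equal $\widehat B\,F'(\theta;w)^2/\operatorname{Var}\langle w,g\rangle$ at a trap. It involves neither the size of the basin nor the height of the barrier around it. Write $I_{\max}:=\max_\Theta I$.

### 3.3 Parameter Regime

The batch sizes $B,\widehat B$ are fixed, and $\eta$ lies in a fixed compact subset of $(0,\infty)$. Put

$$\kappa:=1-\beta,\qquad\rho:=\kappa/\alpha,\qquad\ell:=\alpha^{-1}\log(1/\rho).$$

Limits are taken as $\alpha\to0$ and $\rho\to0$, with no relation between them. "For small $\alpha,\rho$" means that both lie below a threshold depending on the objects already fixed. Note that $\kappa\ell\to0$ and $\log(1/\kappa)\le2\ell$.

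This regime contains the tuning in Theorem 4.1 and Corollary 4.1 of Pham et al. (2020), which for accuracy $\varepsilon$ is

$$\alpha\asymp\varepsilon,\qquad\kappa\asymp\varepsilon^2,\qquad N\asymp\varepsilon^{-1},\qquad m\asymp\varepsilon^{-3}.\tag{4}$$

## 4 Long-Run Analysis

Assumptions 3.1–3.3 hold throughout. The pair $x_t=(\theta_t,v_t)$ is a Markov chain, and we use the norm $\|x\|=\|\theta\|+\|v\|$. The chain stays in $\mathcal X:=\Theta\times\{\|v\|\le C_0/\rho\}$ for a constant $C_0$.

### 4.1 Properties of the Hybrid Estimator near Stationary Points

Lemma A.6 attaches to each trap $\theta^*$ a vector $v^\circ\in\operatorname{int}\partial Q(\theta^*)$. The *holding set* $V_\delta(\theta^*)$ is the closed $\delta$-neighborhood of the segment $\{\theta^*\}\times[v^\circ,\nabla J(\theta^*)]$.

**Lemma 4.1 (Holding).** Let $\theta^*$ be a trap, $x^*:=(\theta^*,\nabla J(\theta^*))$, and $0<I'<I(\theta^*)$. For every sufficiently small $\delta$ there is $c_\delta>0$ such that the following holds for small $\alpha,\rho$. If $x_0\in V_\delta(\theta^*)$ and $t\le e^{I'/\kappa}$, then with probability at least $1-e^{-c_\delta/\kappa}$,

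$$\widehat\theta_1=\dots=\widehat\theta_{t+1}=\theta^*\qquad\text{and}\qquad\|x_t-x^*\|\le C\beta^t\|x_0-x^*\|+\delta/2.$$

The constant $C$ does not depend on $\delta$.

A *target* is either a holding set or a set $U\times\mathbb R^q$ with $U$ nonempty and relatively open in $\Theta$. The next lemma shows that paying the depth of the starting point suffices to reach any target.

**Lemma 4.2 (Transfer).** Let $\bar\theta$ be stationary, $V$ a target, and $\epsilon>0$. There is a neighborhood $W$ of $(\bar\theta,\nabla J(\bar\theta))$ such that, for small $\alpha,\rho$, the chain started anywhere in $W$ reaches $V$ within $\kappa^{-2}$ steps with probability at least $e^{-(I(\bar\theta)+\epsilon)/\kappa}$. If $\bar\theta$ is not a corner, the probability is at least $e^{-C\ell}$.

### 4.2 Hitting Times and the Long-Run Law

**Theorem 4.1.** For every nonempty relatively open $U\subsetneq\Theta$, the single-loop method satisfies

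$$\lim\ (1-\beta)\log\sup_{x\in\mathcal X}\mathbb E_x[T_U]=\max_{\theta\in\Theta\setminus U}I(\theta).$$

If $\theta_0$ is a trap attaining this maximum and $N\to\infty$, then $(1-\beta)\log T_U\to I(\theta_0)$ in probability. If no stationary corner lies outside $U$, then $\sup_x\mathbb E_x[T_U]\le e^{C\ell}$ for small $\alpha,\rho$.

Taking $U$ to be the complement of a small closed ball gives the exit time from a trap. The exponent stays the same when the ball grows, until the ball contains a deeper trap.

Let $\underline\nu(A)$ and $\overline\nu(A)$ be the lower and upper limits of $\mathbb P(\widetilde\theta_m\in A)$ as $m\to\infty$.

**Theorem 4.2.** For any initialization, any nonempty relatively open $U\subset\Theta$, and any nonempty closed $Z\subset\Theta$,

$$\liminf\ (1-\beta)\log\underline\nu(U)\ge\max_UI-I_{\max},\qquad\limsup\ (1-\beta)\log\overline\nu(Z)\le\max_ZI-I_{\max}.$$

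So if a trap exists, the output concentrates on the deepest traps. On this scale, a global maximizer that is not a trap receives no more mass than a nonstationary point.

**Corollary 4.1 (Collapse).** Suppose that exactly one corner $\theta^*$ is stationary, and that it is a trap. There is $C$ such that the following hold from every initialization.

- (a) For small $\alpha,\rho$ and every $t\ge\rho^{-C/\alpha}$, we have $\mathbb P(\widehat\theta_{t+1}=\theta^*)\ge1-\rho$.
- (b) Fix a small $\alpha$, a number $A\ge C/\alpha+3$, and a large $n_0$. For $n=n_0,n_0+1,\dots$, run (2) for $\lceil n^A\rceil$ steps with $1-\beta=1/n$, without restarting. Then almost surely $\widehat\theta_t=\theta^*$ for all large $t$, and $\theta_t\to\theta^*$.

For fixed $\alpha$, collapse takes time polynomial in $1/(1-\beta)$, while recovery takes exponential time. The schedule in (b) has $1-\beta_t\asymp t^{-1/(A+1)}$.

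### 4.3 Restarting Variant

**Theorem 4.3.** For every nonempty relatively open $U\subset\Theta$ there is $C$ with the following property. If $\alpha,\rho$ are small, $N\ge C$ and $m\ge C\ell$, then the restarting method satisfies, from every initial point,

$$\mathbb E[T_U]\le(m+1)\,e^{C(N+\ell)}.$$

Under (4), this bound is $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$. With the same $\alpha,\beta,\eta$ and a trap outside $U$, the single-loop method needs $\exp(\Theta(\varepsilon^{-2}))$ iterations in the worst case.

## 5 An Example

Consider a one-step problem with actions $(y,\xi)\in\{0,1\}\times\{-1,0,1\}^q$ and reward $1+y$. The policy draws $y$ and $\xi$ independently, with

$$\mathbb P(y=1)=\frac12-\frac1{4q}\sum_{i=1}^q\cos\theta^{(i)},\qquad\mathbb P(\xi)\propto e^{\langle\xi,\theta\rangle}.$$

Take $\Theta=[-4,4]^q$ and $Q=\lambda\|\theta\|_1$ on $\Theta$. The origin is the unique worst policy, with $J(0)=5/4$. The best policies have $J=7/4$.

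**Proposition 5.1.** For every sufficiently small $\lambda>0$:

- (a) Corollary 4.1 applies with $\theta^*=0$.
- (b) Proximal REINFORCE, $\theta_{t+1}=\operatorname{prox}_{\eta Q}(\theta_t+\eta g(\tau_t|\theta_t))$, satisfies $\lim_{\eta\to0}\limsup_{m\to\infty}\mathbb P(\|\widetilde\theta_m\|\le1)=0$.

The penalty alone therefore does not cause the collapse.

## 6 Conclusion

With a polyhedral regularizer, the long-run behavior of ProxHSPGA is governed by the depth (3), and restarting shortens the escape from traps. These results concern runs much longer than the horizon $m$ in (4). They are consistent with the known complexity bound, because traps are stationary points. Our analysis does not cover curved regularizers or policies with singular Fisher information, and it does not determine the long-run law of the restarting variant.

# Supplementary Document

## A Long-Run Analysis

Constants $C$ and $O(\cdot)$ never depend on $\alpha,\beta,\eta$ or $t$. Unless subscripted, they also do not depend on the small parameter $\delta$ or $\varsigma$ of the proof in which they occur. We write $\mathbb E_t$ for expectation given $x_0,\dots,x_t$, which determine $\theta_{t+1}$.

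### A.1 Preliminaries and Proof of Lemma 3.1

Let $d(\theta,v):=\operatorname{prox}_{\eta Q}(\theta+\eta v)-\theta$ and $d_t:=d(x_t)$. Then $\theta_{t+1}=\theta_t+\alpha d_t$ and $\|d_t\|\le\operatorname{diam}\Theta$. For $d=d(\theta,v)$ and $d'=d(\theta',v')$, the optimality condition, nonexpansiveness and convexity give

$$v-d/\eta\in\partial Q(\theta+d),\tag{5}$$

$$\|(\theta+\alpha d)-(\theta'+\alpha d')\|\le\|\theta-\theta'\|+\alpha\eta\|v-v'\|,\tag{6}$$

$$Q(\theta+\alpha d)\le Q(\theta)+\alpha\langle v,d\rangle-\alpha\|d\|^2/\eta.\tag{7}$$

Since $Q$ is polyhedral, $Q'(\theta;w)=\sup_{v\in\partial Q(\theta)}\langle v,w\rangle$. For a unit vector $w$, this is finite exactly when $w$ is a feasible direction, and then it is at most $\lambda_Q$. Also, for all $y\in\Theta$ near $\theta$,

$$\partial Q(y)=\{v\in\partial Q(\theta):\langle v,y-\theta\rangle=Q'(\theta;y-\theta)\}.\tag{8}$$

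The *cell* $\Theta_j$ is the part of $\Theta$ where the $j$-th affine piece is maximal. We keep only the cells with nonempty interior. They still cover $\Theta$.

Likelihood ratios between points of $\Theta$ are bounded by Assumption 3.2. So $g$ and $h$ are bounded and Lipschitz in $\theta$. By Taylor's formula, each summand of $D_{t+1}$ equals

$$\mathcal R(\tau)\frac{\nabla p_{\theta_{t+1}}(\tau)-\nabla p_{\theta_t}(\tau)}{p_{\theta_{t+1}}(\tau)}=\alpha h(\tau|\theta_{t+1})d_t+O(\alpha^2\|d_t\|^2).\tag{9}$$

In particular $\|D_{t+1}\|\le C\alpha\|d_t\|$. Hence $\|v_{t+1}\|\le\beta\|v_t\|+C_0\alpha$, and $\mathcal X$ is invariant.

*Proof of Lemma 3.1.* If $v\in\operatorname{int}\partial Q(\theta)$, then $\theta$ is the unique minimizer of $Q-\langle v,\cdot\rangle$. So distinct corners have distinct subdifferentials, and $\partial Q$ takes finitely many values.

If $\theta$ is not a trap, separation gives a unit $w$ with $\langle w,\nabla J(\theta)\rangle\ge Q'(\theta;w)$. Jensen's inequality then gives $\psi_w\ge0$, so $I(\theta)=0$.

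At a trap, Hoeffding's lemma gives $\psi_w(s)\le-bs+Cs^2$ with $b>0$ independent of $w$. So $I(\theta)>0$. By Assumption 3.3, the convex function $\psi_w$ tends to infinity. It therefore has a unique positive root $s_w$, and $I_w=-\int_0^{s_w}\psi_w(s)\,ds/s<\infty$. ∎

**Lemma A.1 (Pushes).** There are $c,p_0\in(0,1)$ such that, for small $\alpha,\rho$ and every unit vector $u$ determined by $x_0,\dots,x_t$, the event

$$\langle u,D_{t+1}\rangle\ge c\alpha\|d_t\|\quad\text{and}\quad\langle u,\widehat g_{t+1}\rangle\ge\lambda_Q+2c\tag{10}$$

has conditional probability at least $p_0$. A single trajectory from $p_\theta$ satisfies $\langle u,g(\tau|\theta)\rangle\ge\lambda_Q+2c$ with probability at least $p_0$.

*Proof.* The expectations of $[\langle u,g\rangle-\lambda_Q]_+$ and $[\langle u,hw\rangle]_+$ are positive and continuous in $(\theta,u,w)$. By compactness both are at least $8c$, for some $c\in(0,1)$. These variables are bounded, so each exceeds $4c$ with probability bounded below. Require the first event of every REINFORCE trajectory. If $d_t\ne0$, require the second, with $w=d_t/\|d_t\|$, of every SARAH trajectory. Now use independence and (9). ∎

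From now on, $c$ is this constant. We call (10) a *push in direction $u$*. If an adaptive rule reaches a set using at most $n$ consecutive pushes, then the chain reaches that set within $n$ steps with probability at least $p_0^n$.

Let $\mathcal S$ be the compact set of pairs $(\theta,\nabla J(\theta))$ with $\theta$ stationary.

**Lemma A.2 (Return).** Fix a neighborhood of $\mathcal S$. For small $\alpha,\rho$, the chain reaches it from any state of $\mathcal X$ within $\kappa^{-4}$ steps with probability at least $1/2$.

*Proof.* Let $e_t:=v_t-\nabla J(\theta_t)$. We use the one-step estimates of Pham et al. (2020), which follow from (2), (7) and the smoothness of $J$:

$$\mathbb E_te_{t+1}=\beta e_t,\qquad\mathbb E_t\|e_{t+1}\|^2\le(1-\kappa)\|e_t\|^2+C(\alpha^2\|d_t\|^2+\kappa^2),$$

$$F(\theta_{t+1})-F(\theta_t)\ge-\alpha\langle e_t,d_t\rangle+\frac{\alpha}{2\eta}\|d_t\|^2.$$

The first of them gives

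$$\mathbb E_t\langle e_{t+1},\theta_{t+1}\rangle-\langle e_t,\theta_t\rangle=\alpha\langle e_t,d_t\rangle-\kappa\langle e_t,\theta_{t+1}\rangle.$$

Put $\Phi_t:=-F(\theta_t)-\langle e_t,\theta_t\rangle+(k/\alpha)\|e_t\|^2$, with $k>0$ a small constant. The terms $\alpha\langle e_t,d_t\rangle$ cancel, and

$$\begin{aligned}
\mathbb E_t\Phi_{t+1}-\Phi_t&\le-\frac{\alpha}{4\eta}\|d_t\|^2-k\rho\|e_t\|^2+C\kappa\|e_t\|+C\kappa\rho\\
&\le-\frac{\alpha}{4\eta}\|d_t\|^2-\frac{k\rho}{2}\|e_t\|^2+C\kappa(\alpha+\rho).
\end{aligned}$$

Fix $\delta>0$. Since $\kappa=\alpha\rho$, for small $\alpha,\rho$ this drift is at most $-\kappa$ whenever $\|d_t\|+\|e_t\|\ge\delta$. On $\mathcal X$ we have $|\Phi_t|\le C\kappa^{-2}$. By optional stopping, $\|d_t\|+\|e_t\|<\delta$ occurs after at most $C\kappa^{-3}$ steps in expectation.

At that time $\|d(\theta_t,\nabla J(\theta_t))\|\le(1+\eta)\delta$. By compactness, $x_t$ lies in the given neighborhood if $\delta$ is small. Markov's inequality finishes the proof. ∎

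### A.2 Proof of Lemma 4.1: Holding at a Trap

Let $v^*:=\nabla J(\theta^*)$. Write

$$K:=\partial Q(\theta^*)=\{v:\langle w_i,v\rangle\le k_i\text{ for all }i\},$$

with finitely many unit vectors $w_i$ and $k_i=Q'(\theta^*;w_i)$. Let $\sigma$ be the first $t$ such that $\langle w_i,v_t\rangle>k_i-\delta/\eta$ for some $i$.

We have $\|\theta_0-\theta^*\|\le\delta$. By induction, $v_t+(\theta_t-\theta^*)/\eta\in K$ for $t<\sigma$, and so

$$\widehat\theta_{t+1}=\theta^*,\qquad\theta_{t+1}-\theta^*=(1-\alpha)^{t+1}(\theta_0-\theta^*)\qquad(t<\sigma).\tag{11}$$

Since $\kappa\le\alpha/2$, we have $\sum_{r\ge1}\beta^{t-r}\alpha(1-\alpha)^{r-1}\le2\beta^t$. Unrolling (2) gives, for $t\le\sigma$,

$$v_t=\beta^tv_0+\kappa\sum_{r=1}^t\beta^{t-r}\widehat g_r+O(\beta^t\|\theta_0-\theta^*\|).\tag{12}$$

**Early times.** Let $M_t:=\kappa\sum_{r\le t}\beta^{t-r}(\widehat g_r-\mathbb E_{r-1}\widehat g_r)$. The Azuma–Hoeffding inequality, applied to each coordinate, gives

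$$\mathbb P(\|M_t\|>\delta/2)\le2q\,e^{-\delta^2/(C\kappa)}.\tag{13}$$

Because $\mathbb E_{r-1}\widehat g_r=\nabla J(\theta_r)$, equations (11) and (12) yield

$$v_t=\beta^tv_0+(1-\beta^t)v^*+M_t+O(\beta^t\|\theta_0-\theta^*\|)\qquad(t\le\sigma).\tag{14}$$

If $t\le\sigma$ and $\|M_t\|\le\delta/2$, then $v_t$ is within $C\delta$ of the segment $[v^\circ,v^*]\subset\operatorname{int}K$. For small $\delta$ this excludes $\sigma=t$. So the right side of (13) also bounds $\mathbb P(\sigma=t)$.

**Late times.** Let $t\ge\kappa^{-2}$ and $Y_r^i:=\langle w_i,\widehat g_r\rangle-k_i$. Since $v_0\in K$, equation (12) shows that on $\{\sigma=t\}$ some $i$ satisfies

$$\kappa\sum_{r\le t}\beta^{t-r}Y_r^i\ge-C\delta.$$

For $0\le s\le s_{w_i}$, on $\{\sigma\ge r\}$, equation (11) gives

$$\mathbb E_{r-1}e^{sY^i_r}\le\exp\big(\psi_{w_i}(s)+C\delta(1-\alpha)^r\big).$$

Chernoff's bound with parameter $s_{w_i}/\kappa$ and successive conditioning now give

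$$\mathbb P(\sigma=t)\le\sum_i\exp\Big(\frac{C\delta}{\kappa}+\frac{C\delta}{\alpha}+\sum_{j<t}\psi_{w_i}(s_{w_i}\beta^j)\Big).$$

The last sum, multiplied by $\kappa$, is a Riemann sum for the continuous function $\psi_{w_i}(s)/s$ on $[s_{w_i}\beta^t,s_{w_i}]$. It tends to $-I_{w_i}$ uniformly in $t\ge\kappa^{-2}$. Hence

$$\mathbb P(\sigma=t)\le\exp\big(-(I(\theta^*)-C\delta-o(1))/\kappa\big).$$

Take $\delta$ with $C\delta<I(\theta^*)-I'$. Summing the early and late bounds shows that $\mathbb P(\sigma\le e^{I'/\kappa})$ is exponentially small in $1/\kappa$. The lemma follows from (11), (13) and (14). ∎

### A.3 Steering along the Faces of the Regularizer

Every statement in this subsection holds for all outcomes consistent with the prescribed pushes.

**Lemma A.3 (Tracking).** There is $C_1$ with the following property. Fix $A,b>0$ and let $\alpha,\rho$ be small. Suppose

$$\|\bar v\|\le A,\qquad\|v_t-\bar v\|\le C_1\alpha,\qquad\|d_t\|\ge b,\qquad\|\bar v'-\bar v\|\le c\alpha b/4.$$

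Then a push in the direction of $\bar v'-v_t$ (any direction if this is zero) gives $\|v_{t+1}-\bar v'\|\le C_1\alpha$.

*Proof.* We have $v_{t+1}=v_t+D_{t+1}+\kappa(\widehat g_{t+1}-v_t)$. For small $\alpha,\rho$, the last term has norm at most $\min\{\alpha,c\alpha b/4\}$. With $r:=\|\bar v'-v_t\|$,

$$\|v_t+D_{t+1}-\bar v'\|^2\le r^2-2rc\alpha\|d_t\|+C^2\alpha^2\|d_t\|^2.$$

Let $C_2:=C^2\operatorname{diam}\Theta/c$. If $r\ge C_2\alpha$, the right side is at most $r^2-rc\alpha\|d_t\|$, so its square root is at most $r-c\alpha b/2$. It follows that $\|v_{t+1}-\bar v'\|\le\|v_t-\bar v\|$.

If $r<C_2\alpha$, then $\|v_{t+1}-\bar v'\|\le C_1\alpha$ with $C_1:=C_2+C\operatorname{diam}\Theta+1$. ∎

Call a unit vector $w$ *flat at $\theta$* if $\langle\cdot,w\rangle$ is constant on $\partial Q(\theta)$. A flat direction exists exactly when $\theta$ is not a corner.

**Lemma A.4 (Launch).** Let $v\in\partial Q(\theta)$, and let $w$ be a unit vector with $\langle v,w\rangle=Q'(\theta;w)$. Fix a sufficiently small $\varsigma>0$, and then let $\alpha,\rho$ be small. From any $x_0$ within $\varsigma$ of $(\theta,v)$, at most

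$$C\ell+\frac{[\langle v-v_0,w\rangle]_+}{c\kappa}\tag{15}$$

pushes lead to a state with $\|\theta_t-\theta\|\le C\varsigma$ and $\|v_t-v-\varsigma w\|\le C_1\alpha$. The second term in (15) can be omitted if $w$ is flat at $\theta$.

*Proof.* Let $\phi_t:=\langle v_t-v,w\rangle$. If $x_t$ is close to $(\theta,v)$, then $\widehat\theta_{t+1}$ is close to $\theta$. In that case (5) and (8) give $v_t-d_t/\eta\in\partial Q(\theta)$, and therefore

$$\langle d_t,w\rangle\ge\eta\phi_t,\tag{16}$$

with equality if $w$ is flat.

*First phase.* Push in direction $w$ until $\phi_t\ge\varsigma$. We may assume $\varsigma\le c$. Since $\langle v,w\rangle\le\lambda_Q$, (10) gives

$$\phi_{t+1}-\phi_t\ge c(\alpha\|d_t\|+\kappa).$$

While $\|v_t-v\|\le1$, we also have $\|x_{t+1}-x_t\|\le C(\alpha\|d_t\|+\kappa)$. So the distance traveled is at most a constant times the increase of $\phi$. That increase is at most $2\varsigma+C\alpha$. Hence the state stays within $C\varsigma$ of $(\theta,v)$, and (16) applies throughout.

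While $\phi_t<0$, each push raises it by at least $c\kappa$, which accounts for the second term of (15). Once $\phi_t\ge0$, each push multiplies $\eta\phi_t+\rho$ by at least $1+c\alpha\eta$, so $C\ell$ further pushes suffice. If $w$ is flat, then $\|d_t\|\ge\eta|\phi_t|$. In that case $\rho-\eta\phi_t$ contracts by the factor $1-c\alpha\eta$ while $\phi_t<0$, so this part also takes at most $C\ell$ pushes.

*Second phase.* Put $b:=\eta\varsigma/2$. Move a reference vector in a straight line from the current $v_t$ to $v+\varsigma w$, by steps of length at most $c\alpha b/4$. This takes at most $C/\alpha$ steps. We track the reference with Lemma A.3, whose hypotheses hold by induction. Indeed, as long as the tracking error is at most $C_1\alpha$, we have $\|v_t-v\|\le C\varsigma$ and $\phi_t\ge\varsigma/2$. Comparison with $(\theta,v)$ in (6) gives $\|\theta_t-\theta\|\le C\varsigma$. So (16) gives $\|d_t\|\ge b$. ∎

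**Lemma A.5 (Slide).** Let $\theta\ne\theta'$ and $v,v'\in\partial Q(\theta)\cap\partial Q(\theta')$, with $\|v'-v\|\le\frac c8\|\theta'-\theta\|$. Let $w$ be the unit vector from $\theta$ to $\theta'$. For every neighborhood $V$ of $(\theta',v')$ there are $\varsigma,C_\varsigma>0$ such that, for small $\alpha,\rho$, any $x_0$ within $\varsigma$ of $(\theta,v)$ is led into $V$ by at most

$$C_\varsigma\ell+[\langle v-v_0,w\rangle]_+/(c\kappa)$$

pushes. The second term can be omitted if $w$ is flat at $\theta$.

*Proof.* Both $Q-\langle v,\cdot\rangle$ and $Q-\langle v',\cdot\rangle$ are minimized on the whole segment $[\theta,\theta']$. Thus $[v,v']\subset\partial Q(y)$ on that segment, and $Q'(y;w)=\langle v,w\rangle=\langle v',w\rangle$ for $y\in[\theta,\theta')$.

Fix a small $\epsilon$ and let $\Sigma:=[\theta,\theta'-\epsilon w]$. By (8) and compactness, $\Sigma$ has a neighborhood on which every subgradient $\zeta$ satisfies $\langle\zeta,w\rangle\le\langle v,w\rangle$. So (16) holds whenever $\widehat\theta_{t+1}$ lies in that neighborhood.

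Apply Lemma A.4 with $\varsigma$ much smaller than $\epsilon$ and than the width of this neighborhood, and reset the clock. Define

$$\bar\theta_t:=\theta+t\alpha\eta\varsigma w,\qquad\bar v_t:=v+\frac{\|\bar\theta_t-\theta\|}{\|\theta'-\theta\|}(v'-v)+\varsigma w,$$

up to the first $t$ with $\|\bar\theta_t-\theta'\|\le2\epsilon$. This takes at most $C/(\alpha\varsigma)$ steps. Since $\bar v_t-\varsigma w\in\partial Q(\bar\theta_t+\eta\varsigma w)$, we have $d(\bar\theta_t,\bar v_t)=\eta\varsigma w$. Also $\|\bar v_{t+1}-\bar v_t\|\le c\alpha b/4$ with $b=\eta\varsigma/2$.

Track $\bar v_t$ with Lemma A.3. As long as the tracking error is at most $C_1\alpha$, (6) gives

$$\|\theta_t-\bar\theta_t\|\le C\varsigma+C\alpha/\varsigma=O(\varsigma)\qquad\text{for }\alpha\le\varsigma^2.$$

So $\widehat\theta_{t+1}$ is within $O(\varsigma)$ of $\Sigma$, and (16) gives $\|d_t\|\ge b$. By induction, tracking continues to the end. The final state is within $O(\epsilon)$ of $(\theta',v')$. ∎

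Write $x\rightsquigarrow y$ if, for every neighborhood $V$ of $y$, there are a neighborhood $W$ of $x$ and a constant $C$ such that, for small $\alpha,\rho$, every state of $W$ is led into $V$ by at most $C\ell$ pushes. This relation is reflexive and transitive.

**Lemma A.6 (Reachability).** Each trap $\theta^*$ has a vector $v^\circ\in\operatorname{int}\partial Q(\theta^*)$ such that the following holds. If $\theta$ is not a corner and $v\in\partial Q(\theta)$, then

- (i) $(\theta,v)\rightsquigarrow(\theta',z_j)$ for every cell $\Theta_j$ and every $\theta'\in\Theta_j$;
- (ii) $(\theta,v)\rightsquigarrow(\theta^*,v^\circ)$ for every trap $\theta^*$.

*Proof.* We use three moves.

*Changing the subgradient.* Let $w$ be flat at $\theta$. By (8), $\partial Q(\theta+rw)=\partial Q(\theta)$ for a small $r>0$. Slide back and forth between these two points. Each slide is in a flat direction, and may change $v$ by up to $cr/8$ within the convex set $\partial Q(\theta)$. Finitely many slides give $(\theta,v)\rightsquigarrow(\theta,v')$ for any $v'\in\partial Q(\theta)$. In particular, we may take $v'=z_j$ for any cell containing $\theta$.

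*Entering a cell.* Let $\theta\in\Theta_j$ not be a corner, and take $w,r$ as above. Then $\theta+rw\in\Theta_j$, so some $\theta'\in\operatorname{int}\Theta_j$ has $\langle\theta'-\theta,w\rangle>0$. Launch from $(\theta,z_j)$ in the flat direction $w$. The resulting state is arbitrarily close to $(\theta,z_j)$ and, for small $\alpha$, satisfies $\langle v_t-z_j,\theta'-\theta\rangle\ge0$. The slide to $(\theta',z_j)$ then has no $1/\kappa$ term. So $(\theta,z_j)\rightsquigarrow(\theta',z_j)$.

*Crossing a cell.* At an interior point of $\Theta_j$ every direction is flat. One slide with $v=v'=z_j$ leads from there to any other point of $\Theta_j$.

Since $q\ge2$, removing the finitely many corners leaves $\Theta$ connected. So any two cells are joined by a chain of cells in which neighbors share a point that is not a corner. The three moves prove (i).

For (ii), take a cell $\Theta_j$ containing $\theta^*$. By (i), we may start at $(\theta',z_j)$ with $\theta'\in\operatorname{int}\Theta_j$. The vector $z_j$ lies on the boundary of $\partial Q(\theta^*)$, because it is also a subgradient at $\theta'$. Launch in the direction $w$ of $\nabla J(\theta^*)-z_j$, with a fixed small $\varsigma$. Then

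$$v^\circ:=z_j+\varsigma w\in\operatorname{int}\partial Q(\theta^*).$$

Fix a small $b>0$, and track the constant reference $v^\circ$ while $\|d_t\|\ge b$. By (7), each step lowers $Q(\theta_t)-\langle v^\circ,\theta_t\rangle$ by at least $\alpha b^2/(2\eta)$. So $\|d_t\|<b$ after at most $C/(\alpha b^2)$ steps, and then $\|d(\theta_t,v^\circ)\|\le2b$. The only zero of $d(\cdot,v^\circ)$ is $\theta^*$. By compactness, $x_t$ is arbitrarily close to $(\theta^*,v^\circ)$ when $b$ and $\alpha$ are small. ∎

### A.4 Proof of Lemma 4.2: Leaving a Stationary Point

If $\bar\theta$ is not a corner, the claim follows from Lemmas A.1 and A.6, since $\kappa\ell\to0$. So let $\bar\theta$ be a corner, and put $K:=\partial Q(\bar\theta)$.

**Step 1: from the boundary of $K$ to the target.** Let $v^\dagger$ be a boundary point of $K$, and let $w$ be a unit outer normal there. By (8), for small $r>0$ the point $\theta':=\bar\theta+rw$ is not a corner and $v^\dagger\in\partial Q(\theta')$. Slide to $(\theta',v^\dagger)$ and then apply Lemma A.6.

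From any state within a small distance $\delta_1$ of $(\bar\theta,v^\dagger)$, this reaches $V$ with at most $C\ell+\delta_1/(c\kappa)$ pushes. For small $\delta_1$, these have probability at least $e^{-\epsilon/(2\kappa)}$. If $\bar\theta$ is not a trap, we take $v^\dagger=\nabla J(\bar\theta)$ and are done.

**Step 2: a path from a trap to the boundary of $K$.** Choose $w$ with $I_w\le I(\bar\theta)+\epsilon/4$, and write $\psi=\psi_w$. Let $P^s$ be the law of a REINFORCE batch at $\bar\theta$, reweighted by

$$\exp\big(s[\langle w,\widehat g\rangle-Q'(\bar\theta;w)]-\psi(s)\big).$$

Let $\mu(s)$ be the mean of $\widehat g$ under $P^s$. It is Lipschitz in $s$. Define

$$\bar v(s):=\frac1s\int_0^s\mu(r)\,dr,\qquad\bar v(0):=\nabla J(\bar\theta).$$

Then $\langle w,\bar v(s)\rangle-Q'(\bar\theta;w)=\psi(s)/s$, which vanishes at $s_w$. So the curve $\bar v$ first meets the boundary of $K$ at some $\bar s\le s_w$. Put $v^\dagger:=\bar v(\bar s)$ and take $\delta_1$ from Step 1. Choose $s'\in(0,\bar s)$ with $\|\bar v(s')-v^\dagger\|\le\delta_1/2$.

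**Step 3: the cost of following the path.** Start within a small $\delta$ of $(\bar\theta,\nabla J(\bar\theta))$, and define $\sigma$ as in Section A.2. Put $s_t:=\delta\beta^{-t}$, and let $n=O(\kappa^{-1}\log(1/\delta))$ be the last index with $s_n\le s'$. Let $\widetilde{\mathbb P}$ be the law under which, for $t<\min\{n,\sigma\}$, the REINFORCE batch of step $t+1$ is drawn from $P^{s_t}$.

For these $t$ we have $\widetilde{\mathbb E}_t\widehat g_{t+1}=\mu(s_t)+O(\delta)$. The definition of $\bar v$ gives

$$\bar v(s_{t+1})=\beta\bar v(s_t)+\kappa\mu(s_t)+O(\kappa^2).$$

Define $M_t$ as before, but centered under $\widetilde{\mathbb P}$. By (12),

$$\|v_t-\bar v(s_t)\|\le\|M_t\|+O(\delta+\kappa)\qquad(t\le\min\{n,\sigma\}).$$

By (13) and a union bound, $\max_{t\le n}\|M_t\|\le\delta/2$ with $\widetilde{\mathbb P}$-probability tending to one. The set $\bar v([0,s'])$ is a compact subset of $\operatorname{int}K$, so on this event $\sigma>n$ when $\delta$ is small. Hence the event $E:=\{\|x_n-(\bar\theta,v^\dagger)\|\le\delta_1\}$ satisfies $\widetilde{\mathbb P}(E)\to1$.

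By the chain rule for relative entropy and (11),

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le\sum_{t<n}[s_t\psi'(s_t)-\psi(s_t)]+\frac{C\delta}{\alpha}.$$

The last term accounts for replacing $p_{\theta_{t+1}}$ by $p_{\bar\theta}$. Multiplied by $\kappa$, the right side tends to

$$\int_\delta^{s'}\Big(\psi'(s)-\frac{\psi(s)}s\Big)ds\le\int_0^{s_w}\Big(\psi'(s)-\frac{\psi(s)}s\Big)ds=I_w.$$

Here we used that the integrand is nonnegative by convexity, and that $\psi(s_w)=0$. The standard entropy inequality $\widetilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}+\log2$ now gives

$$\mathbb P(E)\ge e^{-(I(\bar\theta)+\epsilon/2)/\kappa}.$$

Combine this with Step 1. The total number of steps is at most $C_\delta/\kappa\le\kappa^{-2}$. ∎

### A.5 Proof of Theorem 4.1: Hitting Times

Suppose every point of $\mathcal S$ has a neighborhood from which a set $V$ is reached within $\kappa^{-2}$ steps with probability at least $p$. Finitely many of these neighborhoods cover $\mathcal S$. By Lemma A.2, $V$ is reached from any state within $2\kappa^{-4}$ steps with probability at least $p/2$. Repeating the attempt gives

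$$\sup_x\mathbb E_x[\text{time to reach }V]\le4\kappa^{-4}/p.\tag{17}$$

Take $V=U\times\mathbb R^q$. Stationary points in $U$ have neighborhoods contained in $V$. For the others, Lemma 4.2 gives $p=\exp(-(\max_{\Theta\setminus U}I+\epsilon)/\kappa)$. If none of them is a corner, it gives $p=e^{-C\ell}$, with $C$ the largest constant in a finite subcover. This proves both upper bounds.

If the maximum is zero, the lower bound is trivial. Otherwise start at a trap $\theta^*\notin U$ attaining it, with $\|v_0-\nabla J(\theta^*)\|\le\delta$. For any $I'<I(\theta^*)$ and small $\delta$, Lemma 4.1 shows that $\theta_t=\theta^*$ for all $t\le e^{I'/\kappa}$, with probability tending to one. This proves the lower bound.

When $N\to\infty$, the condition on $v_0$ holds with probability tending to one. Convergence in probability then follows from the lower bound and Markov's inequality. ∎

### A.6 Proof of Theorem 4.2: The Long-Run Law

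Fix $\epsilon>0$ smaller than the depth of every trap.

**Lower bound.** Suppose $U$ contains a trap, and let $\theta^*$ be a deepest one. Take a holding set $V\subset U\times\mathbb R^q$ for which Lemma 4.1 holds with $I'=I(\theta^*)-\epsilon$, and put $n:=\lfloor e^{I'/\kappa}\rfloor$. If $U$ contains no trap, put $V:=U\times\mathbb R^q$ and $n:=1$.

By Lemma 4.2 and (17), the expected time to reach $V$ is at most $L:=\lceil e^{(I_{\max}+2\epsilon)/\kappa}\rceil$. So from any state, with probability at least $1/4$, the chain reaches $V$ within $2L$ steps and then spends $n\le L$ steps in $U$. Therefore $\underline\nu(U)\ge n/(12L+4)$. Let $\epsilon\to0$.

**Upper bound.** Let $I_Z:=\max_ZI$. We may assume $I_Z<I_{\max}$. Let $\theta^*\notin Z$ be a deepest trap. Take a holding set $V$ for it with $I'=I_{\max}-\epsilon$, small enough that its $\theta$-projection avoids $Z$ and the other traps. Put

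$$n_1:=\lceil\kappa^{-2}\rceil,\qquad p:=e^{-(I_Z+3\epsilon)/\kappa}.$$

We claim that each $(\bar\theta,\nabla J(\bar\theta))\in\mathcal S$ has a neighborhood from which, with probability at least $p$, the chain reaches $V$ after at most $n_1$ visits to $Z$. This is trivial if $\bar\theta=\theta^*$, and it follows from Lemma 4.2 if $I(\bar\theta)\le I_Z$.

In the remaining case, $\bar\theta$ is another trap outside $Z$. Take $W$ from Lemma 4.2, and start in a much smaller neighborhood. By Lemma 4.1, for each $t\le e^{(I(\bar\theta)-\epsilon)/\kappa}$, the event

$$G_t:=\{\widehat\theta_1=\dots=\widehat\theta_{t+1}=\bar\theta,\ x_t\in W\}$$

has probability at least $1/2$. On $G_t$, neither $Z$ nor $V$ has been visited by time $t$.

Let $A_j$ be the event that $G_{jn_1}$ occurs and $V$ is reached in the next $n_1$ steps. These events are disjoint. For $jn_1$ in the above range, each has probability at least $\frac12e^{-(I(\bar\theta)+\epsilon)/\kappa}$. Their union therefore has probability at least $e^{-2\epsilon/\kappa}/(2n_1)\ge p$. This proves the claim.

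By a finite cover and Lemma A.2, the chain started anywhere reaches $V$ after at most $2\kappa^{-4}$ visits to $Z$ with probability at least $p/2$. By the strong Markov property, the expected number of visits to $Z$ before reaching $V$ is at most $L':=6\kappa^{-4}/p$.

Let $n:=\lfloor e^{I'/\kappa}\rfloor$, and let $f$ be the supremum over initial states of the expected number of visits to $Z$ in $n$ steps. From $V$, the chain visits $Z$ within $n$ steps with probability at most $1/2$. Hence $f\le L'+f/2$, and

$$\overline\nu(Z)\le f/n\le2L'/n\le e^{(I_Z-I_{\max}+5\epsilon)/\kappa}.$$

Let $\epsilon\to0$. ∎

### A.7 Proof of Corollary 4.1: Collapse

Take a holding set $V$ with $I'=I(\theta^*)/2$. No other stationary point is a corner. By Lemma 4.2 and (17), $V$ is reached from any state in expected time at most $e^{C'\ell}$. So it is reached within $L:=\lceil e^{(C'+1)\ell}\rceil$ steps, except with probability $e^{-\ell}\le\rho/2$. Put $C:=C'+2$. Then

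$$L\le\rho^{-C/\alpha}\le e^{I'/\kappa}.$$

(a) Apply this from time $t-L$, and apply Lemma 4.1 from the time at which $V$ is reached. The failure probability is at most $\rho/2+e^{-c_\delta/\kappa}\le\rho$.

(b) The sets $\mathcal X$ increase with $n$, so our estimates apply in each block. For large $n$, the length of block $n$ lies between $L+n^2$ and $e^{I'n}$. After $n^2=\kappa^{-2}$ steps, the term $C\beta^t\|x_0-x^*\|$ in Lemma 4.1 is at most $\delta/2$.

It follows that block $n$ ends in $V$ with probability tending to one. Moreover, a block $k$ that starts in $V$ keeps $\widehat\theta_t=\theta^*$ throughout and ends in $V$, except with probability $e^{-c_\delta k}$. These probabilities are summable. So the probability that $\widehat\theta_t=\theta^*$ forever after block $n$ tends to one. On that event $\theta_t\to\theta^*$, by (2). ∎

### A.8 Proof of Theorem 4.3: The Effect of Restarting

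It suffices to show that each stage visits $U$ with probability at least $e^{-C(N+\ell)}$, whatever its initial point $\theta_0$. By compactness, we may assume that $\theta_0$ is near a fixed point $\bar\theta$ of some cell $\Theta_j$.

Choose $\theta'\in\operatorname{int}\Theta_j\setminus\{\bar\theta\}$, and let $w$ be the unit vector from $\bar\theta$ to $\theta'$. By Lemmas A.5 and A.6, there is $\delta\in(0,c]$ with the following property. Every state within $\delta$ of $(\bar\theta,z_j)$ with $\langle v_0-z_j,w\rangle\ge0$ is led into $U\times\mathbb R^q$ by at most $C_\delta\ell$ pushes. These conditions hold if

$$\|\theta_0-\bar\theta\|\le\delta/4\quad\text{and}\quad\|v_0-\bar v\|\le\delta/4,\qquad\text{where }\bar v:=z_j+\delta w/2.$$

Reveal the $N$ initial trajectories one at a time, and put $S_i:=\sum_{r\le i}(g(\tau_r|\theta_0)-\bar v)$. Since $\|\bar v\|\le\lambda_Q+c$, Lemma A.1 shows that $\langle S_i,S_{i+1}-S_i\rangle\le0$ has conditional probability at least $p_0$.

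If this happens for every $i$, then $\|S_N\|^2\le CN$. So $\|v_0-\bar v\|\le\delta/4$ for large $N$. The stage therefore visits $U$ with probability at least $p_0^{N+C_\delta\ell}$, provided $m\ge C_\delta\ell$. ∎

### A.9 Proof of Proposition 5.1: The Example

(a) Assumptions 3.1 and 3.2 are clear. For Assumption 3.3 we use Remark 3.1. Summing over $y$, it suffices to check the law of $\xi$. Its first and second directional derivatives, divided by that law, are

$$\langle u,\xi-\mathbb E\xi\rangle\qquad\text{and}\qquad\langle u,\xi-\mathbb E\xi\rangle\langle w,\xi-\mathbb E\xi\rangle-\langle u,\operatorname{Cov}(\xi)w\rangle.$$

These are nonzero polynomials in $\xi$ of degree at most two, so they cannot vanish on all of $\{-1,0,1\}^q$.

The corners are the points of $\{-4,0,4\}^q$. Since $\sin4<0$, no corner with a coordinate $\pm4$ is stationary. The origin is a trap because $\nabla J(0)=0$.

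(b) Let $X_t:=|\theta_t^{(1)}|$. The constants below do not depend on $\lambda$, and $\eta$ is small given $\lambda$. The increments of $X_t$ are at most $C\eta$ in absolute value. When $X_t\le3$, Lemma A.1 with $\lambda_Q=0$ shows that $X_{t+1}\ge X_t+c\eta$ with probability at least $p_0$, provided $\lambda\le c$.

When $C\eta\le X_t\le3$, the drift of $X_t$ is $\eta(\sin X_t/(4q)-\lambda)$. For small $\lambda$, this is at least $\eta\lambda/2$ on $[16q\lambda,2]$ and at least $\eta/(8q)$ on $[1,2]$.

From any state, $X_t$ reaches $[32q\lambda,4]$ within $C\lambda/\eta$ steps with probability at least $e^{-C\lambda/\eta}$. Over the next $\lceil8/(\eta\lambda)\rceil$ steps, the martingale part of $X_t$ stays below $16q\lambda$ in absolute value with probability tending to one, by Doob's inequality. On that event, the drift carries $X_t$ into $[2,4]$. So the expected time to reach $[2,4]$ is at most $e^{C\lambda/\eta}$, with a larger $C$.

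On $[1,2]$, Hoeffding's lemma makes $e^{-c'X_t/\eta}$ a supermartingale for some $c'>0$. Thus an excursion below $2$ reaches $[0,1]$ with probability at most $Ce^{-c'/\eta}$. At most one excursion begins at each step. Hence

$$\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\mathbb P(X_t\le1)\le Ce^{(C\lambda-c')/\eta}.$$

For $\lambda<c'/C$, the right side tends to zero as $\eta\to0$. ∎
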